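# One Epoch of Balls-and-Bins DP-SGD: A Closed Form and the Sharp Error of the Threshold Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Chua et al. (2025) bound the privacy loss of DP-SGD with Balls-and-Bins sampling from below by thresholding the largest of $T$ noisy coordinates, and observe that this bound lies close to their Monte Carlo estimates. We determine how far it can be improved, for one epoch of $T$ steps with Gaussian noise and zero-out adjacency. Over all noise scales $\sigma$ and all $\delta$, the largest possible improvement in $\varepsilon$, and even in $e^\varepsilon$, is $(1+o(1))/(4\sqrt{\pi\log T})$ as $T\to\infty$. For fixed $\sigma$ it is $\Theta(\log T/\sqrt T)$. We also prove a closed form that holds for all $T$, $\sigma$ and $\delta$: one epoch of Balls-and-Bins divides the $e^\varepsilon$ of the Gaussian mechanism by $T$, up to an additive error between $0$ and $10$.

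## 1 INTRODUCTION

The privacy guarantee of DP-SGD (Abadi et al., 2016) depends on how its batches are formed. The *Balls-and-Bins* sampler $\mathcal B$ of Chua et al. (2025) sends every example to one of $T$ batches, independently and uniformly. They show that the privacy of one epoch at noise scale $\sigma$ is described exactly by the pair

$$P_{\mathcal B}=\frac1T\sum_{t=1}^T\mathcal N(e_t,\sigma^2I_T),\qquad Q_{\mathcal B}=\mathcal N(0,\sigma^2I_T).$$

The likelihood ratio of this pair is an average of $T$ lognormal variables, whose distribution has no known closed form. Chua et al. therefore estimate the privacy curve $\delta_{\mathcal B}(\varepsilon)$ by Monte Carlo, with the help of importance sampling and several hundred order statistics.

**The Threshold Bound.** Their Equation (6) is a much simpler lower bound on $\delta_{\mathcal B}(\varepsilon)$. It uses only the events $\{\max_t x_t\ge C\}$:

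$$\delta_{\max}(\varepsilon):=\sup_C\Big\{1-\Phi\big(\tfrac{C-1}{\sigma}\big)\Phi\big(\tfrac C\sigma\big)^{T-1}-e^\varepsilon\big(1-\Phi\big(\tfrac C\sigma\big)^T\big)\Big\}.$$

This bound ignores all coordinates but the largest, yet in their experiments it nearly coincides with the Monte Carlo estimate. They give no guarantee on its error. We ask:

*How much more privacy loss can the best attack reveal than a threshold on the maximum does?*

**Our Contributions.** Let $\varepsilon_{\mathcal B}(\delta)$ and $\varepsilon_{\max}(\delta)$ be the inverses of the two curves. Let $\varepsilon_{\mathcal D}(\delta)$ be the corresponding quantity for deterministic batches, that is, for a single Gaussian mechanism. All our results concern one epoch, Gaussian noise and zero-out adjacency.

We first prove that for all $T$, $\sigma$ and $\delta$,

$$\frac{e^{\varepsilon_{\mathcal D}(\delta)}}{T}\;\le\;e^{\varepsilon_{\mathcal B}(\delta)}\;\le\;\frac{e^{\varepsilon_{\mathcal D}(\delta)}}{T}+10$$

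(Theorem 3.1). Whenever $\varepsilon_{\mathcal D}-\log T\ge7$, this determines $\varepsilon_{\mathcal B}$ to within $0.01$, with no sampling or convolution. It also reduces noise calibration for $\varepsilon\ge\log 11$ to calibration of the Gaussian mechanism.

We then answer the question above with a sharp constant (Theorem 4.1). As $T\to\infty$,

$$\sup_{\sigma>0,\ 0<\delta<1}\Big(e^{\varepsilon_{\mathcal B}(\delta)}-e^{\varepsilon_{\max}(\delta)}\Big)=\frac{1+o(1)}{4\sqrt{\pi\log T}} .$$

So the error of the threshold bound vanishes uniformly, even for arbitrarily small $\delta$, and an explicit family of parameters shows that it vanishes no faster. We also find the worst error for each fixed $\delta$, and its order for each fixed $\sigma$.

**Related Work.** The threshold bound originates in the analysis of shuffling by Chua et al. (2024). Ertan and van Dijk (2026a) derive lower bounds for $\sigma<1/\sqrt{2\log T}$, the scale at which our worst case occurs.

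Balls-and-Bins was studied concurrently by Choquette-Choo et al. (2025), and is also called random allocation. Feldman and Shenfeld (2025) bound its privacy through Poisson subsampling and through Rényi divergences. Dong et al. (2025) and Schuchardt and Kalinin (2026) also take the Rényi route. Feldman and Shenfeld (2026) give a numerical accountant that evaluates a given instance to a prescribed accuracy. Van Dijk and Ertan (2026) give closed-form trade-off bounds, and Ertan and van Dijk (2026b) give a $\chi^2$ bound and an exact integral for the total variation. To our knowledge, no earlier work bounds the error of $\delta_{\max}$ uniformly, or gives a closed form within an additive constant of $e^{\varepsilon_{\mathcal B}}$ for all parameters.

Our proofs build on the *single big jump* principle for heavy-tailed sums (see Denisov et al., 2008; Foss et al., 2013). Lemma 3.2 is a non-asymptotic version of the condition defining the class $\mathcal S^*$ of Klüppelberg (1988), and the induction after it is modeled on Kesten's bound. Expansions of the quantiles of a sum around its largest term appear in Hernández et al. (2014). The change of behavior at $\sigma^{-2}=2\log T$ is the phase transition of the random energy model (Bovier et al., 2002; Ben Arous et al., 2005). Here we need estimates that are uniform in the number of terms, their variance and the threshold at once.

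## 2 PRELIMINARIES

We use the adaptive batch linear queries model of Chua et al. (2024, 2025). At each of $T$ steps, an adaptively chosen query with values in the unit ball is summed over the current batch and released with $\mathcal N(0,\sigma^2I)$ noise. Datasets are adjacent if one is obtained from the other by replacing an example with a null example, on which every query vanishes.

For a sampler $\mathcal G$, let $\delta_{\mathcal G}(\varepsilon)$ be the least $\delta$ for which this mechanism is $(\varepsilon,\delta)$-DP for every choice of queries. Let $\varepsilon_{\mathcal G}(\delta):=\min\{\varepsilon\ge0:\delta_{\mathcal G}(\varepsilon)\le\delta\}$, and define $\varepsilon_{\max}$ in the same way. The hockey stick divergence is $D_s(P\|Q):=\sup_E\,(P(E)-sQ(E))$.

**Proposition 2.1** (Chua et al., 2025, Theorem 3.1; Balle and Wang, 2018, Theorem 8). *For $\varepsilon\ge0$,*

$$\delta_{\mathcal B}(\varepsilon)=\max\{D_{e^\varepsilon}(P_{\mathcal B}\|Q_{\mathcal B}),\,D_{e^\varepsilon}(Q_{\mathcal B}\|P_{\mathcal B})\},\qquad \delta_{\mathcal D}(\varepsilon)=D_{e^\varepsilon}\big(\mathcal N(1,\sigma^2)\,\|\,\mathcal N(0,\sigma^2)\big).$$

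**Gaussian Notation.** We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi:=1-\Phi$, and $h:=\varphi/\bar\Phi$. We use the standard facts

$$h'(z)=h(z)\,(h(z)-z),\qquad z<h(z)<z+1/z\quad(z>0).\tag{1}$$

Logarithms are natural, $x_+:=\max\{x,0\}$, $x_-:=(-x)_+$, and $\mathbb E[U;E]:=\mathbb E[U\mathbf 1_E]$.

**Lognormal Sums.** Let $\mu:=1/\sigma$. All expectations are under $Q_{\mathcal B}$, so that $Z_t:=x_t/\sigma$ are i.i.d. standard normal. Put

$$Y_t:=e^{\mu Z_t-\mu^2/2},\qquad X_t:=Y_t/T,\qquad S:=\sum_tX_t,\qquad M:=\max_tX_t .$$

We write $X,Y,Z$ for generic copies. The likelihood ratio $dP_{\mathcal B}/dQ_{\mathcal B}$ is $S$. Define

$$H(s):=\mathbb E(S-s)_+,\qquad H_{\max}(s):=\sup_{c>0}\mathbb E[S-s;\,M>c],\qquad G(s):=T\,\mathbb E(X-s)_+=\mathbb E(Y-Ts)_+ .$$

Then $H(s)=D_s(P_{\mathcal B}\|Q_{\mathcal B})$, $\delta_{\max}(\varepsilon)=H_{\max}(e^\varepsilon)$ and $\delta_{\mathcal D}(\varepsilon)=G(e^\varepsilon/T)$.

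The following auxiliary lemma lets us work with one direction of the divergence. It is a short consequence of Ehrhard's inequality and is proved in Appendix A.

**Lemma 2.2.** *For all $\varepsilon\ge0$, $\delta_{\mathcal B}(\varepsilon)=H(e^\varepsilon)$.*

Given $M=x$, the other $T-1$ terms are i.i.d. with the law of $X$ conditioned on $X\le x$. Hence $\mathbb E[S\mid M]=A(M)$, where

$$A(x):=x+\rho(x),\qquad \rho(x):=(T-1)\,\mathbb E[X\mid X\le x]\le1 .$$

The function $\rho$ is non-decreasing, and $A$ is an increasing bijection of $(0,\infty)$. Thus $H_{\max}(s)=\mathbb E(A(M)-s)_+$, and for $s>0$ the optimal threshold is $c=A^{-1}(s)$.

**Lemma 2.3.** *For all $s>0$, we have $H_{\max}(s+1)\le G(s)\le H_{\max}(s)\le H(s)$.*

*Proof.* The first inequality follows from $(A(M)-1-s)_+\le(M-s)_+\le\sum_t(X_t-s)_+$. For the second, take $c=s$ and note that $S-s\ge\sum_t(X_t-s)_+$ on $\{M>s\}$. The third is immediate. ∎

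## 3 A CLOSED FORM FOR $\varepsilon_{\mathcal B}(\delta)$

**Theorem 3.1.** *For all $\sigma>0$, $T\ge1$ and $s>0$, we have $H(s+10)\le G(s)\le H(s)$. Consequently, for all $\delta\in(0,1)$,*

$$\frac{e^{\varepsilon_{\mathcal D}(\delta)}}{T}\;\le\;e^{\varepsilon_{\mathcal B}(\delta)}\;\le\;\frac{e^{\varepsilon_{\mathcal D}(\delta)}}{T}+10 .$$

We reduce the theorem to an inequality about two lognormal variables. Let

$$q(y):=\Pr[Y>y]=\bar\Phi(z(y)),\qquad z(y):=\frac{\log y}{\mu}+\frac\mu2,\qquad \Pi(x):=\mathbb E(Y-x)_+=\int_x^\infty q(y)\,dy .$$

**Lemma 3.2.** *For all $\mu>0$ and $s\ge10$,*

$$\int_0^sq(y)\,q(s-y)\,dy\le\int_{s-10}^sq(y)\,dy .$$

*Proof.* Let $b:=2e$. By symmetry, the left side is at most $I_1+I_2$, where

$$I_1:=2\int_0^bq(y)q(s-y)\,dy,\qquad I_2:=2\int_b^{s/2}q(y)q(s-y)\,dy,$$

and $I_2:=0$ if $s/2<b$. As functions of $y$, $q(y)$ decreases and $q(s-y)$ increases. Since $\int_0^bq\le1$, Chebyshev's integral inequality gives

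$$I_1\le\frac2b\int_0^bq(s-y)\,dy\le\int_{s-b}^sq(y)\,dy .$$

As $q$ is decreasing, it remains to show that $I_2\le(10-b)\,q(s)$.

The hazard rate of $Y$ is $r(y)=h(z(y))/(\mu y)$. By (1), for $y\ge e$ and $z=z(y)$,

$$\frac{d\log r}{d\log y}=\frac{h(z)-z}{\mu}-1<\frac1{\mu z}-1<0 .$$

So for $b\le y\le s/2$ we have $\int_{s-y}^sr\le\int_y^{2y}r$, that is, $q(s-y)/q(s)\le q(y)/q(2y)$. Therefore

$$I_2\le2q(s)\int_b^\infty\frac{q(y)^2}{q(2y)}\,dy .$$

Let $d:=(\log2)/\mu$. Then $q(2y)=\bar\Phi(z(y)+d)=\mathbb E[e^{-dZ-d^2/2};Y>y]$. By Cauchy–Schwarz, $q(y)^2/q(2y)\le\mathbb E[e^{dZ+d^2/2};Y>y]$. Integrating over $y$, and noting that a shift of $Z$ by $d$ doubles $Y$, we get

$$\int_b^\infty\frac{q(y)^2}{q(2y)}\,dy\le\mathbb E\big[e^{dZ+d^2/2}(Y-b)_+\big]=e^{d^2}\,\mathbb E(2Y-b)_+=2e^{d^2}\,\Pi(e).$$

Now $d^2\le1/(2\mu^2)$ and $\Pi(e)\le\mathbb E[Y;Y>e]=\Phi(\mu/2-1/\mu)$. Hence $e^{d^2}\Pi(e)$ is at most

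- $e^{1/8}$, if $\mu\ge2$;
- $e^{1/4}\,\Phi(1/2)<1$, if $\sqrt2\le\mu\le2$;
- $e^{1/2}/2<1$, if $\mu\le\sqrt2$, using $\bar\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$.

Thus $I_2\le4e^{1/8}q(s)$, and $4e^{1/8}<4.54<10-2e$. ∎

*Proof of Theorem 3.1.* Let $V_n:=Y_1+\dots+Y_n-10(n-1)$. We show by induction on $n$ that

$$\mathbb E(V_n-x)_+\le n\,\Pi(x)\qquad\text{for all }x\ge0.\tag{2}$$

For $n=1$ this is an equality. If (2) holds for $n$, then $\mathbb E(V_n-u)_+\le n\Pi(u_+)+u_-$ for every real $u$. Put $s:=x+10$ and apply this with $u=s-Y_{n+1}$:

$$\mathbb E(V_{n+1}-x)_+\le n\,\mathbb E\,\Pi\big((s-Y)_+\big)+\Pi(s).$$

By Fubini's theorem and Lemma 3.2,

$$\mathbb E\,\Pi\big((s-Y)_+\big)=\Pi(s)+\int_0^sq(y)q(s-y)\,dy\le\Pi(s-10)=\Pi(x).$$

Since $\Pi(s)\le\Pi(x)$, the induction is complete.

Taking $n=T$ and $x=Ts$ in (2), and dividing by $T$, gives $H(s+10)\le\Pi(Ts)=G(s)$. The inequality $G\le H$ is part of Lemma 2.3. By Lemma 2.2, these two inequalities imply, for all $\varepsilon\ge 0$,

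$$\delta_{\mathcal B}\big(\log(e^\varepsilon/T+10)\big)\le\delta_{\mathcal D}(\varepsilon),\qquad\delta_{\mathcal D}(\varepsilon+\log T)\le\delta_{\mathcal B}(\varepsilon).$$

Inverting these gives the second statement. ∎

**Noise Calibration.** Let $e^\varepsilon\ge11$. For one epoch of Balls-and-Bins to be $(\varepsilon,\delta)$-DP, it is necessary that the Gaussian mechanism with the same $\sigma$ be $(\log T+\varepsilon,\ \delta)$-DP. It is sufficient that it be $(\log T+\log(e^\varepsilon-10),\ \delta)$-DP.

For example, take $T=36{,}133$, one of the values used by Chua et al. (2025), with $\sigma=0.3$ and $\delta=10^{-6}$. Then $\varepsilon_{\mathcal D}\approx20.8$, and Theorem 3.1 confines $\varepsilon_{\mathcal B}\approx10.3$ to an interval of length less than $4\cdot10^{-4}$.

## 4 TIGHTNESS OF THE THRESHOLD BOUND

Define $\mathrm{Gap}(T,\sigma,\delta):=e^{\varepsilon_{\mathcal B}(\delta)}-e^{\varepsilon_{\max}(\delta)}\ge0$.

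**Theorem 4.1.** *As $T\to\infty$, the following hold.*

*(a) Over all noise scales and all $\delta$,*
$$\sup_{\sigma>0,\ 0<\delta<1}\mathrm{Gap}(T,\sigma,\delta)=\frac{1+o(1)}{4\sqrt{\pi\log T}} .$$

*(b) For each fixed $\delta\in(0,1)$,*
$$\sup_{\sigma>0}\mathrm{Gap}(T,\sigma,\delta)=\frac{\varphi(\Phi^{-1}(\delta))+o(1)}{2\sqrt{2\log T}} .$$

*(c) For each fixed $\sigma>0$, with constants depending on $\sigma$,*
$$\sup_{0<\delta<1}\mathrm{Gap}(T,\sigma,\delta)=\Theta\Big(\frac{\log T}{\sqrt T}\Big).$$

*All three statements also hold with $\varepsilon_{\mathcal B}(\delta)-\varepsilon_{\max}(\delta)$ in place of $\mathrm{Gap}$.*

**The Error of a Threshold.** For $s>0$, define $g(s)\ge0$ by $H_{\max}(s-g(s))=H(s)$. If $\varepsilon_{\mathcal B}(\delta)=0$, the gap is zero. Otherwise $s:=e^{\varepsilon_{\mathcal B}(\delta)}$ satisfies $H(s)=\delta$, and

$$\mathrm{Gap}(T,\sigma,\delta)=\min\{s-1,\ g(s)\}.\tag{3}$$

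A threshold $c$ falls short of the likelihood ratio test by

$$\mathrm{Err}(c,s):=H(s)-\mathbb E[S-s;M>c]=\mathbb E[(S-s)_+;M\le c]+\mathbb E[(s-S)_+;M>c].$$

For every $\eta\ge 0$ we have $H_{\max}(s-\eta)\ge H(s)-\mathrm{Err}(c,s)+\eta\Pr[M>c]$. Hence every $c>0$ gives

$$g(s)\le\frac{\mathrm{Err}(c,s)}{\Pr[M>c]} .\tag{4}$$

We bound this ratio separately in two regimes. For large noise, the terms other than the maximum add up to nearly $1$.

**Proposition 4.2** (Large noise). *There are absolute constants $K\ge1$ and $T_0$ with the following property. Let $T\ge T_0$, $c\ge T^{-1/2}$ and $N:=Tc$. Suppose that $\mu^2\le\frac1{10}\log N$ and*

$$\eta\ge\max\{\zeta,\ 1/T\},\qquad\text{where }\ \zeta:=\frac{Ke^{4\mu^2}\log^2N}{N}.$$

*Then $g(c+1+\eta)\le10\eta$.*

For small noise, the main error comes from two terms that both stay below the threshold but together push $S$ above $s$.

**Proposition 4.3** (Small noise). *Fix $\gamma>0$. Consider a sequence of parameters $(T,\mu,s)$ with $T\to\infty$ and $s\ge1+\gamma/\sqrt{\log T}$. Put*

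$$c:=A^{-1}(s),\qquad w:=\frac{\log(Tc)}{\mu}-\frac\mu2,$$

*and suppose that $\mu^2\ge\frac1{11}\log(Tc)$.*

*(i) If $|w|\to\infty$, then $g(s)=o(1/\mu)$.*

*(ii) If $w\to w_0\in\mathbb R$, then $g(s)=(1+o(1))\,\varphi(w_0)/(2\mu)$ and $H(s)\to\bar\Phi(w_0)$.*

These propositions are proved in Appendices B and C.

*Proof of Theorem 4.1.* Since $\varepsilon_{\mathcal B}-\varepsilon_{\max}\le\mathrm{Gap}$, it suffices to prove upper bounds on $\mathrm{Gap}$ and lower bounds on $\varepsilon_{\mathcal B}-\varepsilon_{\max}$.

*Upper bounds in (a) and (b).* Fix $\gamma>0$, and take any sequence with $T\to\infty$ along which $\mathrm{Gap}\ge\gamma/\sqrt{\log T}$. By (3), both $s-1$ and $g(s)$ are at least $\gamma/\sqrt{\log T}$. Put $c_0:=s-1-T^{-1/2}$, so that $c_0\ge1/\log T$ for large $T$.

Suppose that $\mu^2\le\frac1{10}\log(Tc_0)$. With $N=Tc_0$ we have $\zeta\le KN^{-0.6}\log^2N\le T^{-1/2}$ for large $T$. Proposition 4.2 with $\eta=T^{-1/2}$ then gives $g(s)\le10T^{-1/2}$, a contradiction. Hence $\mu^2>\frac1{10}\log(Tc_0)$ for large $T$.

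The optimal threshold satisfies $s-1\le c\le s$, so $c\le c_0+2\le3c_0\log T$. Therefore $\mu^2\ge\frac1{11}\log(Tc)$ for large $T$, and Proposition 4.3 applies. Pass to a subsequence along which $w\to w_0\in[-\infty,\infty]$. Part (i) rules out an infinite limit, because $1/\mu=O(1/\sqrt{\log T})$.

Since $(\mu+w)^2\ge2\log(Tc)$, we have $\mu\ge(1-o(1))\sqrt{2\log T}$. Part (ii) now gives

$$\mathrm{Gap}\le\frac{\varphi(w_0)+o(1)}{2\sqrt{2\log T}},\qquad\delta\to\bar\Phi(w_0).$$

The bound $\varphi(w_0)\le1/\sqrt{2\pi}$ gives (a). If $\delta$ is fixed, then $\varphi(w_0)=\varphi(\Phi^{-1}(\delta))$, which gives (b).

*Lower bounds in (a) and (b).* Fix $\delta$, and let $a:=\Phi^{-1}(1-\delta)$ and $s:=1+1/\sqrt{\log T}$. Consider $\mu=\sqrt{2\log T}-a'$ with $a'\in[a-1,a+1]$. Since $s-1\le c\le s$, Proposition 4.3 applies and $w=a'+o(1)$.

At the endpoints $a'=a\pm1$ we get $H(s)\to\bar\Phi(a\pm1)$. As $H(s)$ is continuous in $\mu$, for large $T$ some $a'$ in the interval gives $H(s)=\delta$. For this choice, part (ii) forces every limit point of $w$ to equal $a$. Thus

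$$g(s)=\frac{\varphi(a)+o(1)}{2\sqrt{2\log T}}<s-1,\qquad \varepsilon_{\mathcal B}(\delta)-\varepsilon_{\max}(\delta)=\log\frac{s}{s-g(s)}=(1+o(1))\,g(s).$$

This proves (b), and $\delta=1/2$ proves (a).

*Upper bound in (c).* Let $\eta:=Ke^{4\mu^2}(\log T)/\sqrt T$. If $s<1+2\eta$, then $\mathrm{Gap}<2\eta$ by (3). Otherwise $c:=s-1-\eta\ge\eta$, so $N\ge\sqrt T\log T$ and $(\log^2N)/N\le(\log T)/\sqrt T$. For large $T$, Proposition 4.2 applies and gives $\mathrm{Gap}\le10\eta$.

*Lower bound in (c).* Let $\delta_T:=\bar\Phi\big(\frac{\log T}{2\mu}-\frac\mu2\big)$. By Lemma 2.3,

$$H_{\max}(1+T^{-1/2})\le G(T^{-1/2})\le\mathbb E[Y;Y>\sqrt T]=\delta_T .$$

Hence $\varepsilon_{\max}(\delta_T)\le T^{-1/2}$.

The statistic $\sum_tx_t/(\sigma\sqrt T)$ has law $\mathcal N(m,1)$ under $P_{\mathcal B}$ and $\mathcal N(0,1)$ under $Q_{\mathcal B}$, where $m:=\mu/\sqrt T$. By post-processing, for $\varepsilon\ge0$,

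$$\delta_{\mathcal B}(\varepsilon)\ge\mathbb E\big(e^{mZ-m^2/2}-e^\varepsilon\big)_+\ge\mathbb E\big(mZ-\tfrac{m^2}2-\varepsilon\big)_+\ge m\,\bar\Phi\big(\tfrac\varepsilon m+\tfrac m2+1\big).$$

At $\varepsilon=(\log T)/(3\sqrt T)$, the logarithm of the right side is $-(1+o(1))\log^2T/(18\mu^2)$. On the other hand, $\log\delta_T=-(1+o(1))\log^2T/(8\mu^2)$. So $\varepsilon_{\mathcal B}(\delta_T)>(\log T)/(3\sqrt T)$ for large $T$, which completes the proof. ∎

The theorem also identifies the best constant in Theorem 3.1 for large $T$.

**Corollary 4.4.** *As $T\to\infty$, $\ \sup_{\sigma,\delta}\big(e^{\varepsilon_{\mathcal B}(\delta)}-e^{\varepsilon_{\mathcal D}(\delta)}/T\big)\to1$.*

*Proof.* Lemma 2.3 gives $e^{\varepsilon_{\max}}\le e^{\varepsilon_{\mathcal D}}/T+1$, so Theorem 4.1(a) gives the upper bound. For $\delta$ close to $1$, both $\varepsilon_{\mathcal B}$ and $\varepsilon_{\mathcal D}$ vanish, and the difference equals $1-1/T$. ∎

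## 5 DISCUSSION

For one epoch, Theorems 3.1 and 4.1 explain the agreement that Chua et al. (2025) observed numerically. By Lemma 2.3, the threshold bound lies inside the interval of Theorem 3.1, so its error in $\varepsilon$ is at most $10e^{-\varepsilon_{\max}}$ for every $T$. As $T\to\infty$, the constant $10$ improves to $(1+o(1))/(4\sqrt{\pi\log T})$ and no further.

These guarantees are additive. They say little when $\varepsilon$ is smaller than the error term, and the example in Theorem 4.1(c) shows that the ratio $\varepsilon_{\mathcal B}/\varepsilon_{\max}$ is unbounded. Numerical accountants remain the appropriate tool in that range. Theorem 4.1 is also asymptotic, and we have not bounded its $o(1)$ terms explicitly.

Two questions remain open. The first is the smallest constant that can replace $10$ for all $T$ simultaneously. The second is whether a comparable statement holds for many epochs, where the likelihood ratio is a product of lognormal sums.

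---

# Supplementary Material

## A Reduction to One Direction

**Fact A.1** (Ehrhard, 1983). *For non-empty convex sets $E,E'\subseteq\mathbb R^T$, $\alpha\in[0,1]$, and the standard Gaussian measure $\gamma_T$,*

$$\Phi^{-1}\big(\gamma_T(\alpha E+(1-\alpha)E')\big)\ge\alpha\,\Phi^{-1}(\gamma_T(E))+(1-\alpha)\,\Phi^{-1}(\gamma_T(E')).$$

*Proof of Lemma 2.2.* We must show that $\mathbb E(1-\kappa S)_+\le\mathbb E(S-\kappa)_+$ for $\kappa\ge1$.

Since $\log S$ is a convex function of $(Z_1,\dots,Z_T)$, Fact A.1 shows that $u(t):=\Phi^{-1}(\Pr[\log S\le t])$ is concave. This use of Ehrhard's inequality is standard (see Paouris and Valettas, 2018).

Choose $m>0$ such that $W:=e^{mZ-m^2/2}$ satisfies $\mathbb E(W-1)_+=\mathbb E(S-1)_+$. Let $\Delta(s):=\mathbb E(S-s)_+-\mathbb E(W-s)_+$, so that $\Delta(0)=\Delta(1)=\Delta(\infty)=0$. The derivative $\Delta'(s)=\Pr[S\le s]-\Pr[W\le s]$ has the sign of $u(\log s)-(\log s)/m-m/2$, which is a concave function of $\log s$.

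Suppose that $\Delta(s_0)>0$ for some $s_0<1$. Then $\Delta'$ is positive somewhere in $(0,s_0)$ and negative somewhere in $(s_0,1)$. By concavity it is negative on $[1,\infty)$, which contradicts $\Delta(1)=\Delta(\infty)$.

Suppose that $\Delta(s_0)<0$ for some $s_0>1$. Then $\Delta'$ is negative somewhere in $(1,s_0)$ and positive somewhere in $(s_0,\infty)$. By concavity it is negative on $(0,1]$, which contradicts $\Delta(0)=\Delta(1)$.

Hence $\Delta(1/\kappa)\le0\le\Delta(\kappa)$. Using $\mathbb ES=\mathbb EW=1$ and the symmetry of the Gaussian pair,

$$\mathbb E(1-\kappa S)_+\le\mathbb E(1-\kappa W)_+=\mathbb E(W-\kappa)_+\le\mathbb E(S-\kappa)_+ .\qquad∎$$

## B Large Noise

The following notation is used here and in Appendix C. Let $F$ be the distribution function of $X$, let $p:=1-F$, and let $\lambda:=TF'$. Direct computation gives

$$\lambda(x)=\frac{\theta(x)}{x^2},\qquad\theta(x):=\frac1\mu\,\varphi\Big(\frac{\log(Tx)}\mu-\frac\mu2\Big).$$

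For a threshold $c$ with $Tc\ge e$, put

$$\beta:=\frac{\log(Tc)}{\mu^2}+\frac12,\qquad\nu:=c\,\lambda(c)=\frac{T\varphi(\beta\mu)}{\mu}.$$

For every $y>0$,

$$c\,\lambda(cy)=\nu\,y^{-1-\beta}e^{-(\log y)^2/(2\mu^2)}\le\nu\,y^{-1-\beta}.\tag{5}$$

In particular, $\lambda\le\lambda(c)$ on $[c,\infty)$. Since $Tp(c)=\mu\nu/h(\beta\mu)$ and $\beta\mu^2\ge1$, (1) gives

$$\frac\nu{\beta+1}\le Tp(c)\le\frac\nu\beta .\tag{6}$$

Also, $\Pr[M>c]\ge Tp(c)/2$ whenever $Tp(c)\le1$.

For the rest of this appendix, assume the hypotheses of Proposition 4.2. Write $\ell:=\log N$, which is large because $N\ge\sqrt T$. Since $\mu^2\le\ell/10$,

$$\ell/\mu^2\le\beta\le1.05\,\ell/\mu^2,\qquad\beta+1\le2\ell/\mu^2 .$$

The letter $C$ denotes absolute constants.

**Lemma B.1.** *If $K$ is large enough, then for all $u\in[c/100,c]$, all $t>0$ with $tu\le\ell^2/(100\mu^2)$, and all $n\le T$,*

$$\mathbb E\exp\Big(t\sum_{i=1}^n\min\{X_i,u\}\Big)\le e^{t(1+\zeta)} .$$

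*Proof.* Put $U:=Tu$, $\tau:=t/T$, $v:=\log Y$ and $B:=\min\{Y,U\}-1-\mu Z$. Then $\mathbb EB\le0$ and $B\le\min\{e^v,U\}-1-v$.

The function $(e^v-1-v)/v^2$ is increasing. Considering $v\le\log U$ and $v>\log U$ separately, we get $B\le v^2U/\log^2U$. Since $\log U\ge0.8\,\ell$ and $\tau U\le\ell^2/(100\mu^2)$,

$$\tau B_+\le\frac{v^2}{64\mu^2}\le\frac{Z^2}{32}+\frac{\mu^2}{128}.$$

Moreover $|B|\le|Y-1|+\mu|Z|$, so $\mathbb EB^4\le C\mu^4e^{6\mu^2}$. For $\mu\le1$ this follows from $|e^v-1|\le|v|e^{|v|}$, and for $\mu\ge1$ from $\mathbb EY^4=e^{6\mu^2}$.

Using $e^x\le1+x+\frac12x^2e^{x_+}$ and Cauchy–Schwarz,

$$\mathbb Ee^{2\tau B}\le1+2\tau^2\big(\mathbb EB^4\big)^{1/2}\big(\mathbb Ee^{4\tau B_+}\big)^{1/2}\le1+C\tau^2\mu^2e^{4\mu^2}.$$

A second application of Cauchy–Schwarz gives

$$\mathbb Ee^{\tau(\min\{Y,U\}-1)}\le\big(\mathbb Ee^{2\tau\mu Z}\big)^{1/2}\big(\mathbb Ee^{2\tau B}\big)^{1/2}\le\exp\big(C\tau^2\mu^2e^{4\mu^2}\big).$$

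As $\tau\mu^2\le\ell^2/N$, the right side is at most $e^{\tau\zeta}$ for large $K$. The lemma follows by independence. ∎

*Proof of Proposition 4.2.* Let $s:=c+1+\eta$. We split $\mathrm{Err}(c,s)$ according to the value of $M$.

*The part $M\le c/100$.* Apply Lemma B.1 with $u=c/100$ and $t=\ell^2/(\mu^2c)$. Since $x_+\le e^{tx}/t$ and $\eta\ge\zeta$,

$$\mathbb E[(S-s)_+;M\le c/100]\le\frac{e^{-tc}}t=\frac{\mu^2c}{\ell^2}\,e^{-\ell^2/\mu^2}.$$

By (6), $Tp(c)\ge T\mu\,e^{-0.56\,\ell^2/\mu^2}/(C\ell)$. The ratio of this part to $Tp(c)$ is therefore at most

$$\frac{Cc\mu}{T\ell}\,e^{-0.44\,\ell^2/\mu^2}\le CN^{-3}\le\eta .$$

*The part $c/100<M\le c$.* Now take $t:=100(\beta+1)/c$. For $x\in[c/100,c]$ we have $\log(c/x)\le100(c-x)/c$, so (5) gives $\lambda(x)\le\lambda(c)e^{t(c-x)}$. Let $V:=\sum_{i=2}^T\min\{X_i,c\}-1$. A union bound over the position of the maximum gives

$$\mathbb E[(S-s)_+;\,c/100<M\le c]\le\lambda(c)\,\mathbb E\int_0^\infty(V-\eta-y)_+e^{ty}\,dy\le\lambda(c)\,e^{-t\eta}\;\mathbb E\,\frac{e^{tV}-1-tV}{t^2}.$$

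For large $\ell$ we have $tc\le200\,\ell/\mu^2\le\ell^2/(100\mu^2)$. So Lemma B.1 applies with $u=c$ and gives $\mathbb Ee^{tV}\le e^{t\eta}$. Also

$$-\mathbb EV\le\frac1T+\mathbb E(Y-N)_+\le\frac1T+\frac{e^{\mu^2}}{4N}\le2\eta .$$

Since $e^{t\eta}-1\le t\eta\,e^{t\eta}$, this part is at most $3\eta\lambda(c)/t$. By (6), that is at most $\eta\,Tp(c)$.

*The part $M>c$.* Let $R:=X_2+\dots+X_T$. We have

$$s-x-R=\eta+\frac1T+(\mathbb ER-R)-(x-c).$$

Therefore

$$\mathbb E[(s-S)_+;M>c]\le\mathbb E\int_c^\infty(s-x-R)_+\lambda(x)\,dx\le2\eta\,Tp(c)+\frac{\lambda(c)}2\,\mathrm{Var}(R).$$

Here $\mathrm{Var}(R)\le\mu^2e^{\mu^2}/T$, and $\lambda(c)\le2\ell\,Tp(c)/(\mu^2c)$ by (6). The last term is thus at most $(\ell e^{\mu^2}/N)\,Tp(c)\le\eta\,Tp(c)$.

In total, $\mathrm{Err}(c,s)\le5\eta\,Tp(c)$. Finally,

$$Tp(c)\le Te^{-\ell^2/(2\mu^2)}\le TN^{-5}\le1,$$

so $\Pr[M>c]\ge Tp(c)/2$. Now (4) gives $g(s)\le10\eta$. ∎

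## C Small Noise

**Fact C.1** (von Bahr and Esseen, 1965). *For independent mean-zero variables $U_i$ and $1\le r\le2$, we have $\mathbb E|\sum_iU_i|^r\le2\sum_i\mathbb E|U_i|^r$.*

We prove Proposition 4.3. All limits and $O(\cdot)$ terms refer to the given sequence, along which either $|w|\to\infty$ or $w\to w_0\in\mathbb R$.

### C.1 Basic Estimates

Since $c\ge s-1\ge\gamma/\sqrt{\log T}$, the hypotheses give

$$Tc\to\infty,\qquad\mu\to\infty,\qquad1/c=O(\mu),\qquad\tfrac12\le\beta\le11.5,\qquad w\le10.5\,\mu .$$

By Markov's inequality, $F(cy)\to1$ for each fixed $y>0$. Recall that $c\nu=\theta(c)=\varphi(w)/\mu$. Define

$$\omega:=T\,\mathbb E\big[(X/c)^{3/2};X\le c\big]=\frac1c\int_{-\infty}^w\varphi(u)\,e^{\mu(u-w)/2}\,du .$$

If $w\le\mu/4$, we use $\varphi(u)\le\varphi(w)e^{w(w-u)}$. If $w>\mu/4$, we bound the integral by $\mathbb Ee^{\mu(Z-w)/4}$. This gives

$$\omega\le4\nu\quad\text{if }w\le\mu/4,\qquad c\,\omega\le e^{-\mu^2/32}\quad\text{if }w>\mu/4.\tag{7}$$

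In case (i), it follows that $c\omega=o(1/\mu)$, and that $\omega,\nu\to0$.

In case (ii), we have $\rho(c)\le T\,\mathbb E[X;X\le c]/F(c)=\Phi(w)/F(c)$. Thus $c=s-\rho(c)\ge1-\Phi(w_0)-o(1)$ is bounded away from zero, and again $\omega,\nu\to0$.

In both cases,

$$\omega^{4998}=O(\nu).\tag{8}$$

For $w\le\mu/4$ this is clear from (7). For $w>\mu/4$ and large $T$, we have $\omega\le1/c$, $\omega\le e^{-\mu^2/40}$ and $\theta(c)\ge e^{-56\mu^2}$. Hence $\omega^{4998}\le e^{-120\mu^2}/c\le\nu$.

### C.2 Decomposing the Error

Let $R_x$ be a sum of $T-1$ independent copies of $X$, each conditioned on $X\le x$. Put $\xi_x:=R_x-\rho(x)$. The maximum $M$ has density $f=\lambda F^{T-1}\le\lambda$. With $y_0:=10^{-4}$, and recalling that $s=A(c)$, we have $\mathrm{Err}(c,s)=E_1+E_2+E_3$, where

$$\begin{aligned}
E_1&:=\mathbb E[(S-s)_+;M\le cy_0],\\
E_2&:=\int_{cy_0}^cf(x)\,\mathbb E\big(\xi_x-(A(c)-A(x))\big)_+\,dx,\\
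E_3&:=\int_c^\infty f(x)\,\mathbb E\big(\rho(c)-R_x-(x-c)\big)_+\,dx .
\end{aligned}$$

**Bounding $E_1$.** Let $u:=cy_0$, $W_i:=X_i\mathbf 1\{X_i\le u\}$ and $m:=T\,\mathbb EW_1$. Then $\rho(c)\ge m-1/T\ge m-c/2$. So on $\{M\le u\}$ we have $S-s\le\sum_iW_i-m-c/2$.

For $t>0$ we have $e^{tW_i}\le1+tW_i+(W_i/u)^2e^{tu}$, and $T\,\mathbb EW_1^2\le c^2\omega$. With $t:=u^{-1}\log(1/\omega)$, this gives

$$\mathbb E\,e^{t(\sum_iW_i-m)}\le\exp(c^2\omega e^{tu}/u^2)=\exp(y_0^{-2})=O(1).$$

By (8),

$$E_1=O\big(e^{-tc/2}/t\big)=O(c\,\omega^{5000})=O(c\nu\omega^2).\tag{9}$$

**Bounding $E_2$.** Let $y\in[y_0,1)$. Any $U\ge0$ satisfies $\mathbb E|U-\mathbb EU|^{3/2}\le2\,\mathbb EU^{3/2}$. So Fact C.1 gives $\mathbb E|\xi_{cy}/c|^{3/2}\le4\omega/F(cy)\le8\omega$. Since $A(c)-A(cy)\ge c(1-y)$,

$$\frac1c\,\mathbb E\big(\xi_{cy}-(A(c)-A(cy))\big)_+\le\frac{8\omega}{\sqrt{1-y}} .\tag{10}$$

Together with (5) and $\beta\le11.5$, this gives $E_2=O(c\nu\omega)$.

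**Bounding $E_3$.** For $x\ge c$, the sum $R_x$ stochastically dominates $R_c$, and $f(x)\le\lambda(c)$. Hence

$$E_3\le\lambda(c)\int_0^\infty\mathbb E(-\xi_c-a)_+\,da=\frac{c\nu}2\,\mathbb E\big[(\xi_c/c)_-^2\big].\tag{11}$$

As $\mathrm{Var}(\xi_c/c)\le\omega/F(c)$, we get $E_3=O(c\nu\omega)$.

*Proof of Proposition 4.3(i).* By (6), $Tp(c)\le2\nu\to0$, and so $\Pr[M>c]\ge\nu/25$ for large $T$. By (4) and the three bounds above, $g(s)=O(c\omega)=o(1/\mu)$. ∎

### C.3 The Critical Window

Now let $w\to w_0\in\mathbb R$. Then $\omega\le4\nu$, $\beta\to1$ and $\mu\sim\sqrt{2\log(Tc)}$. By (5) and the bound $\theta\le\varphi(0)/\mu$,

$$\frac{c\lambda(cy)}\nu\to y^{-2}\ \text{ for each }y>0,\qquad\frac{c\lambda(cy)}{\nu}=O(y^{-2})\ \text{ uniformly in }y>0.\tag{12}$$

Consequently $Tp(cy)\sim\nu/y$ and $F(cy)^{T-1}\to1$ for each fixed $y>0$. In particular, $\Pr[M>c]\sim\nu$.

The next lemma says that, to first order, $\xi_{cy}$ consists of a single jump. It is a discrete analogue of small-time asymptotics for Lévy processes (Figueroa-López, 2008).

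**Lemma C.2.** *Fix $y\in(0,1]$ and a continuous function $\chi$ on $\mathbb R$ with $|\chi(x)|\le Cx^2$. Then*

$$\frac1\nu\,\mathbb E\,\chi(\xi_{cy}/c)\to\int_0^y\frac{\chi(u)}{u^2}\,du .$$

*Proof.* Let $W$ have the law of $X/c$ conditioned on $X\le cy$. By (12) and dominated convergence,

$$\frac{(T-1)\,\mathbb EW^j}{\nu}\to\frac{y^{j-1}}{j-1}\qquad\text{for each }j\ge2 .$$

Also $\mathbb EW\le1/(Tc)\to0$, and $T(\mathbb EW)^2/\nu=O(\mu/(Tc))\to0$. The $j$th cumulant of $W$ equals $\mathbb EW^j$ plus a combination of products of two or more lower moments. By the estimates just given, each such product is $o(\nu/T)$.

So for $j\ge2$, the $j$th cumulant of $\xi_{cy}/c$ is $\nu\,(y^{j-1}/(j-1)+o(1))$. As $\xi_{cy}$ is centered, the $j$th moment differs from the $j$th cumulant by $O(\nu^2)$.

Thus every moment of the finite measure $\nu^{-1}x^2\Pr[\xi_{cy}/c\in dx]$ converges to the corresponding moment of Lebesgue measure on $[0,y]$. By the method of moments, the measures converge weakly. The function $\chi(x)/x^2$ is bounded and continuous away from $0$, so the claim follows. ∎

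*Proof of Proposition 4.3(ii).* By (9), $E_1=O(c\nu^3)$. By (11) and Lemma C.2 with $\chi(x)=x_-^2$, we have $E_3=o(c\nu^2)$.

For fixed $y\in[y_0,1)$,

$$0\le\rho(c)-\rho(cy)\le c\,Tp(cy)+\frac1{F(c)}-1=o(c),$$

because $c$ is bounded away from zero. Hence $(A(c)-A(cy))/c\to1-y$. Apply Lemma C.2 to $\chi(x)=(x-a)_+$ for $a$ slightly above and slightly below $1-y$. This gives

$$\frac1{c\nu}\,\mathbb E\big(\xi_{cy}-(A(c)-A(cy))\big)_+\to\int_0^y\frac{(u+y-1)_+}{u^2}\,du .$$

The limit vanishes for $y\le1/2$. By (10) and (12), dominated convergence applies to $E_2$:

$$\begin{aligned}
\frac{E_2}{c\nu^2}\to\iint_{0<u<y<1}\frac{(u+y-1)_+}{u^2y^2}\,du\,dy&=\frac12\int_0^1\frac{-\log(1-y)-y}{y^2}\,dy\\
&=\frac12\sum_{k\ge2}\frac1{k(k-1)}=\frac12 .
\end{aligned}$$

Therefore $\mathrm{Err}(c,s)\sim c\nu^2/2$, and (4) gives $g(s)\le(1+o(1))\,c\nu/2$.

For the matching lower bound, write $g=g(s)$, which is $o(c)$. Since $c$ is the optimal threshold and $A(c-g)\le s-g$,

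$$\mathrm{Err}(c,s)=H_{\max}(s-g)-H_{\max}(s)=\int_{s-g}^s\Pr[A(M)>a]\,da\le g\,\Pr[M>c-g]\le(1+o(1))\,g\nu .$$

Thus $g(s)\sim c\nu/2\sim\varphi(w_0)/(2\mu)$.

Finally, $\mathbb E[S;M\le c]=\Phi(w)F(c)^{T-1}$, so

$$H(s)=1-\Phi(w)F(c)^{T-1}-s\Pr[M>c]+\mathrm{Err}(c,s).$$

Since $s\le c+1$, the last two terms are $O(c\nu+\nu)=o(1)$. Hence $H(s)\to\bar\Phi(w_0)$. ∎
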